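\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dr}{D^{\mathrm{rand}}}

\title{Incomplete cooperative games with several observers:\\ limits of the player-centered criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a player-centered incomplete game, the worth of a coalition is known when the coalition contains a fixed player, the observer. \v{C}ern\'y and Grabisch gave simple criteria for such a game to have a monotonic, positive, convex or superadditive extension. We study how far these criteria carry over to $r$ observers among $n$ players, by bounding the number of bits the observers must exchange to decide extendability. The monotonic criterion carries over to every $r$, and the positive one, with one extra inequality, to $r=2$. In all other cases with $r\ge2$ we prove lower bounds, stated here for integer worths between $0$ and $4^n$. For $r\ge3$, deterministic protocols for positive extendability need $\Omega(2^{n-\sqrt{8r}})$ bits, which matches the exponent of disclosing the whole game. For $2\le r<n$, the same bound holds for computing exactly the range of an observer's Shapley value over positive extensions. Convex extendability costs $2^{n-r}$ bits, up to factors polynomial in $n$. Superadditive extendability needs $\Omega(2^{n-r/2})$ bits, but for $r=n$ it can be decided with $n^{O(1)}1.98^n$ bits.
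\end{abstract}

\section{Introduction}

A cooperative game with transferable utility on $n$ players assigns a worth to each of $2^n$ coalitions, and it is rare that anybody knows all these numbers. An \emph{incomplete game} specifies them only on a family $\K$ of coalitions. One usually assumes that the underlying game is monotonic, superadditive, convex or positive, and works with the \emph{extensions} of the data in that class.

The model goes back to Willson~\cite{Willson}. Masuya and Inuiguchi~\cite{MI} examined superadditive extensions, \v{C}ern\'y et al.~\cite{CBHH} positive and convex ones, and \v{C}ern\'y~\cite{Cerny} used extensions to approximate solution concepts. More recently, \'Uradn\'ik et al.~\cite{Uradnik} asked which worths should be revealed next. For general $\K$, extension problems were studied from the computational side by Seshadhri and Vondr\'ak~\cite{SV} and by Bhaskar and Kumar~\cite{BK}.

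\v{C}ern\'y and Grabisch~\cite{CG} considered \emph{player-centered} games, in which the known coalitions are those containing a player $i$. We call $i$ an \emph{observer} and these data her \emph{view}. They showed that a view always has a superadditive extension, and that it has a monotonic, convex or positive extension exactly when it has the corresponding property itself. They also gave formulas for the range of the Shapley value, and proposed union-closed families as the next case to study. The most immediate union-closed families of this kind arise when there are $r$ observers, and a worth is known if at least one of them belongs to the coalition.

\medskip

Two questions arise in this setting. The first is whether extendability can still be decided view by view, perhaps with a few additional conditions linking the views. The second is whether the range of the Shapley value can still be assembled from a few quantities computed in single views.

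To cover all such criteria and formulas at once, we let the observers talk, allow them unlimited computation, and count the bits they exchange. A lower bound on this number limits every criterion of this kind, whatever its form. For $r=n$ nothing is unknown to the observers as a group, and the first question asks how the players can verify that their game lies in a given class.

Our answers are as follows. In the bounds, worths are integers between $0$ and $4^n$, so that disclosing all of them costs $O(n2^n)$ bits.
\begin{enumerate}
\item \emph{Positive extensions.} For $r=2$, it suffices to check both views and one more inequality. For every $3\le r\le n$, deterministic protocols need $\Omega(2^{n-\sqrt{8r}})$ bits (Theorems~\ref{thm:pos2} and~\ref{thm:pos}). The cost thus jumps from $O(n)$ to $2^{(1+o(1))n}$ at the third observer, and stays there even when all players observe.
\item \emph{Convex extensions.} For every $2\le r\le n$, the cost is $2^{n-r}$ up to factors polynomial in $n$, with or without randomisation (Theorem~\ref{thm:convex}).
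\item \emph{Superadditive extensions.} For every $2\le r\le n$, even randomised protocols need $\Omega(2^{n-r/2})$ bits (Theorem~\ref{thm:sup-lower}). For $r=n$, however, $n^{O(1)}1.98^n$ bits suffice, although no player sees both of two disjoint nonempty coalitions. The base drops to the golden ratio if the worths are polynomially bounded (Theorems~\ref{thm:sup-small} and~\ref{thm:sup-large}). We do not close the gap between these bounds.
\item \emph{Monotonic extensions.} Checking each view suffices for every $r$ (Theorem~\ref{thm:mono}).
\item \emph{The Shapley value.} The exact range of an observer's Shapley value over positive extensions can be computed with polynomially many bits if $r=1$ or $r=n$. For every other $r$, deterministic protocols need $\Omega(2^{n-\sqrt{8r}})$ bits (Theorem~\ref{thm:shapley}).
\end{enumerate}
The lower bounds for extendability hold even if each view is promised to be extendable.

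We know of no earlier bounds for these problems. Procaccia and Rosenschein~\cite{PR} studied the communication needed to compute payoffs when each agent holds a small private input. Convex extendability for two observers is, after passing to $S\mapsto v(N)-v(N\setminus S)$, a variant of the amalgam problem for polymatroids studied by Mat\'u\v{s}~\cite{Matus} and Csirmaz~\cite{Csirmaz}. It is known there that gluing can fail on five elements, and our contribution in this case is the quantitative bound. All our lower bounds are reductions from set disjointness and rely on the theorems of~\cite{KS,RY,Razborov}. Reducing from the number-on-the-forehead model, and balancing the number of parties against the size of the embedded instance, is a method of Babai, Nisan and Szegedy~\cite{BNS}; see also~\cite{DKO}. The sources of the tools used in our protocols are given where the tools appear.

\medskip

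Section 2 collects the notions we need from game theory and communication complexity. Section 3 treats positive extensions, then convex and superadditive ones, and finally monotonic ones. Section 4 deals with the Shapley value, and Section 5 lists what remains open.

\section{Preliminaries}

We fix a set $N$ of $n\ge2$ players and often write $i$ for $\{i\}$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. Logarithms are binary, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Classical cooperative games}

A \emph{game} is a function $w\colon2^N\to\mathbb{R}$ with $w(\emptyset)=0$. The \emph{unanimity games} $u_T(S)\coloneqq[T\subseteq S]$, $T\neq\emptyset$, form a basis of the space of games. The coefficients in $w=\sum_{T\ne\emptyset}m^w(T)u_T$ are the \emph{M\"obius transform} of $w$, and we put $m^w(\emptyset)\coloneqq0$. For distinct $i,j\notin S$, let
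\[
\Delta_{ij}w(S)\coloneqq w(S\cup\{i,j\})-w(S\cup i)-w(S\cup j)+w(S).
\]

\begin{definition}
A game $w$ is
\begin{enumerate}
\item \emph{monotonic} if $w(S)\le w(T)$ whenever $S\subseteq T$;
\item \emph{superadditive} if $w(S)+w(T)\le w(S\cup T)$ whenever $S\cap T=\emptyset$;
\item \emph{convex} if $\Delta_{ij}w(S)\ge0$ for all $S$ and all distinct $i,j\notin S$;
\item \emph{positive} if $m^w(T)\ge0$ for all $T$.
\end{enumerate}
These classes are denoted by $M^n$, $S^n$, $C^n$ and $P^n$.
\end{definition}

The third condition is the usual local form of supermodularity. The \emph{Shapley value}~\cite{Shapley} is the linear map given by
\[
\phi_i(w)\coloneqq\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(w(S\cup i)-w(S)\bigr).
\]

\subsection{Incomplete cooperative games}

An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\K\to\mathbb{R}$ with $v(\emptyset)=0$. An \emph{extension} is a game that agrees with $v$ on $\K$. An extension lying in a class $C$ is a \emph{$C$-extension}, and $v$ is \emph{$C$-extendable} if it has one.

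\begin{definition}
Let $\emptyset\ne R\subseteq N$. An incomplete game is \emph{$R$-centered} if its family of known coalitions is
\[
\K_R\coloneqq\{S\subseteq N\mid S\cap R\ne\emptyset\}\cup\{\emptyset\}.
\]
The members of $R$ are \emph{observers}, and the members of $Z\coloneqq N\setminus R$ are \emph{outsiders}. The \emph{view} of an observer $i$ is the restriction of $v$ to $\K_{\{i\}}$.
\end{definition}

We write $r=|R|$. The family $\K_R$ is closed under unions, and each view is a player-centered game in the sense of~\cite{CG}.

\subsection{Communication protocols}

Fix $N$, $R$ and an integer $W\ge1$. The inputs are the $R$-centered games with worths in $\{0,1,\dots,W\}$. Their extensions may take arbitrary real values.

In a \emph{protocol}, the observers write bits on a common board. The content of the board determines who writes next, when the protocol stops, and what its output is. Each bit is an arbitrary function of the board and of the writer's view. The \emph{cost} is the largest number of bits written on any input. A \emph{randomised} protocol may also use public random bits, and has to be correct with probability at least $2/3$ on every input.

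\begin{definition}
$D(C)$ and $\Dr(C)$ are the least costs of a deterministic and of a randomised protocol deciding $C$-extendability. Both depend on $n$, $r$ and $W$.
\end{definition}

Clearly $\Dr(C)\le D(C)\le2^n\lceil\log(W+1)\rceil$, and $D(C)\le1$ if $r=1$.

In the \emph{disjointness problem} on a finite set $\U$, the input is a tuple $x=(x_1,\dots,x_k)$ of functions $\U\to\{0,1\}$, where $k\ge2$. We call $U\in\U$ a \emph{common element} if $x_j(U)=1$ for all $j$, and we call $x$ \emph{disjoint} if there is none. There are $k$ parties using a board, and party $j$ sees all the functions except $x_j$. They have to decide whether $x$ is disjoint. This is the number-on-the-forehead model of~\cite{CFL}, which for $k=2$ is the usual two-party model.

\begin{theorem}\label{thm:disj}
\begin{enumerate}
\item \cite{RY} Every deterministic protocol for $k$-party disjointness has cost $\Omega(|\U|/4^k)$.
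\item \cite{KS,Razborov} Every randomised protocol for two-party disjointness has cost $\Omega(|\U|)$.
\end{enumerate}
\end{theorem}

\section{Incomplete games with several observers}

In each lower bound we split the observers into groups and hide one input of the disjointness problem from each group. Let $G_1,\dots,G_k$ be a partition of $R$ into nonempty sets. Suppose that to every input $x$ we assign an $R$-centered game $v_x$ with worths in $\{0,\dots,W\}$. We call this family \emph{adapted} if, for each $j$, the worths of the coalitions meeting $G_j$ do not depend on $x_j$.

\begin{lemma}\label{lem:reduction}
Let $(v_x)$ be an adapted family. If the correct output of a protocol on $v_x$ determines whether $x$ is disjoint, then the cost of the protocol obeys the bounds of Theorem~\ref{thm:disj}. Further, if $v_x$ is $C$-extendable for all disjoint $x$, then all views of all the games $v_x$ are $C$-extendable.
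\end{lemma}

\begin{proof}
Party $j$ can compute the views of the observers in $G_j$ and write on their behalf. This gives a protocol for disjointness of the same cost. For the second claim, replacing $x_j$ by the zero function makes $x$ disjoint and does not change the view of any observer in $G_j$.
\end{proof}

By the second claim, all the lower bounds in this section remain valid when every view is promised to be extendable.

\subsection{Positive extensions}

In this subsection, we show that the criterion for one observer essentially survives a second observer, but not a third. For disjoint nonempty sets $G,X\subseteq N$, define the game
\begin{equation}\label{eq:e}
e_{G,X}(S)\coloneqq[X\subseteq S]\,[S\cap G=\emptyset]=\sum_{A\subseteq G}(-1)^{|A|}u_{X\cup A}(S).
\end{equation}
It vanishes on every coalition meeting $G$. For a game $w$ and $\emptyset\ne X\subseteq Z$, let
\[
\mu^w_0(X)\coloneqq\min_{A\subseteq R,\ |A|\text{ even}}m^w(X\cup A),\qquad
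\mu^w_1(X)\coloneqq\min_{A\subseteq R,\ |A|\text{ odd}}m^w(X\cup A).
\]
The next lemma extends the description of positive extensions given in~\cite{CG} for $r=1$.

\begin{lemma}\label{lem:box}
Let $w$ be any extension of an $R$-centered game $v$. If $m^w(A)<0$ for some $A\subseteq R$, then $v$ is not $P^n$-extendable. Otherwise, its $P^n$-extensions are exactly the games
\[
w+\sum_{\emptyset\ne X\subseteq Z}t_X\,e_{R,X}\qquad\text{with}\qquad-\mu_0^w(X)\le t_X\le\mu_1^w(X)\ \text{ for all }X.
\]
\end{lemma}

\begin{proof}
The games $e_{R,X}$ vanish on $\K_R$, and their restrictions to $2^Z$ form the unanimity basis on $Z$. Hence the extensions of $v$ are exactly the sums above with arbitrary real $t_X$. By~\eqref{eq:e}, the M\"obius transform of such a sum equals $m^w(A)$ at $A\subseteq R$, and $m^w(X\cup A)+(-1)^{|A|}t_X$ at $X\cup A$.
\end{proof}

For a single observer $i$ we recover the criterion of~\cite{CG}: her view is $P^n$-extendable if and only if
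\begin{equation}\label{eq:view}
m^w(S)+m^w(S\setminus i)\ge0\quad\text{for all }S\ni i.
\end{equation}

\begin{theorem}\label{thm:pos2}
Let $R=\{i,j\}$ with $i\neq j$. An $R$-centered game $v$ is $P^n$-extendable if and only if both views are $P^n$-extendable and $v(\{i,j\})\ge v(i)+v(j)$. In particular, $D(P^n)=O(\log(W+1))$ for $r=2$.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, take any extension $w$. Condition~\eqref{eq:view} gives $m^w(i),m^w(j)\ge0$, and the extra inequality says that $m^w(R)\ge0$. Every even subset of $R$ differs from every odd subset in exactly one element. Thus~\eqref{eq:view} also gives $\mu_0^w(X)+\mu_1^w(X)\ge0$ for every $X$, and Lemma~\ref{lem:box} yields a positive extension. The protocol announces two bits and three worths.
\end{proof}

For three or more observers, we let each group of observers miss one contribution to the same M\"obius coefficient. A parity check allows us to do this for many coefficients independently.

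\begin{lemma}\label{lem:embed}
Let $3\le r\le n$ and $2\le k\le r$. There are a partition $G_1,\dots,G_k$ of $R$ into nonempty sets, distinct observers $i_1,i_2,i_3$, a family $\U$ of at least $2^{n-3-\lceil r/k\rceil}$ coalitions, and integer-valued games $w_x$ indexed by the inputs of $k$-party disjointness on $\U$, such that:
\begin{enumerate}
\item every $U\in\U$ contains $i_1$ and $i_2$, and meets $Z$ if $Z\ne\emptyset$;
\item if $S$ meets $G_j$, then $w_x(S)$ does not depend on $x_j$;
\item $m^{w_x}(U)=k-1-\sum_jx_j(U)$ for $U\in\U$;
\item $0\le m^{w_x}(S)\le2k$ for $S\notin\U$, and $m^{w_x}(S)=0$ if $S\cap\{i_1,i_2\}=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $R$ into $k$ nonempty groups of size at most $\ell\coloneqq\lceil r/k\rceil$. Choose $i_1\in G_1$, $i_2\in G_2$ and any third observer $i_3$. Within each group, give the members distinct labels from $\{1,\dots,\ell\}$. The \emph{signature} of a coalition is the vector in $\{0,1\}^\ell$ whose $t$-th entry is the parity of the number of its observers with label $t$.

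At least $2^{n-3}$ coalitions satisfy the requirements of item 1. Let $\U$ be a largest set of such coalitions with a common signature, so that $|\U|\ge2^{n-3-\ell}$. Since the labels within $G_j$ are distinct, the signature of $U$ and the set $U\setminus G_j$ determine $U\cap G_j$. Hence
\begin{equation}\label{eq:inj}
U\mapsto U\setminus G_j\ \text{ is injective on }\U\text{ for every }j.
\end{equation}
Moreover, $U\setminus G_j$ always contains $i_1$ or $i_2$, so it is nonempty.

Put $\kappa(S)\coloneqq0$ if $S\cap\{i_1,i_2\}=\emptyset$, put $\kappa(S)\coloneqq k-1$ if $S\in\U$, and put $\kappa(S)\coloneqq k$ otherwise. Define
\[
w_x\coloneqq\sum_{S\ne\emptyset}\kappa(S)u_S-\sum_{j=1}^k\sum_{U\in\U}(-1)^{|U\cap G_j|}x_j(U)\,e_{G_j,U\setminus G_j}.
\]
Item 2 follows from~\eqref{eq:e}, and so does
\[
m^{w_x}(S)=\kappa(S)-\sum_{j=1}^k\ \sum_{\substack{U\in\U\\U\setminus G_j=S\setminus G_j}}(-1)^{|U\cap G_j|+|S\cap G_j|}x_j(U).
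\]
By~\eqref{eq:inj}, each inner sum has at most one term. If $S\in\U$, this term is $x_j(S)$, which gives item 3. If $S$ contains neither $i_1$ nor $i_2$, all inner sums are empty. In the remaining case, $m^{w_x}(S)$ differs from $k$ by at most $k$. This proves item 4.
\end{proof}

\begin{theorem}\label{thm:pos}
Let $3\le r\le n$ and $W\ge4^n$. Then
\[
D(P^n)=\Omega\bigl(2^{\,n-\sqrt{8r}}\bigr)\qquad\text{and}\qquad\Dr(P^n)=\Omega\bigl(2^{\,n-r/2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $v_x$ be the restriction to $\K_R$ of the game $w_x$ from Lemma~\ref{lem:embed}. If $x$ is disjoint, then $w_x$ is positive, and its worths lie between $0$ and $2k2^n\le4^n$. By item 2, every known worth for an arbitrary input is also a worth for a disjoint input. Thus the family $(v_x)$ is adapted.

Suppose that $U$ is a common element, so that $m^{w_x}(U)=-1$. If $Z=\emptyset$, the only extension of $v_x$ is $w_x$, which is not positive. Otherwise $X\coloneqq U\cap Z$ is nonempty, and $m^{w_x}(X)=m^{w_x}(X\cup i_3)=0$. Then $\mu_0^{w_x}(X)$ and $\mu_1^{w_x}(X)$ are both at most $0$, and one of them is negative. By Lemma~\ref{lem:box}, there is no positive extension. Hence $v_x$ is $P^n$-extendable if and only if $x$ is disjoint.

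Lemma~\ref{lem:reduction} now gives $D(P^n)=\Omega(2^{n-\lceil r/k\rceil-2k})$. Take $k=\lceil\sqrt{r/2}\rceil$. Then $2\le k\le r$ and
\[
\lceil r/k\rceil+2k\le(\sqrt{2r}+1)+(\sqrt{2r}+2)=\sqrt{8r}+3.
\]
For the randomised bound, take $k=2$.
\end{proof}

\subsection{Convex and superadditive extensions}

For these two classes, the criteria of~\cite{CG} break down already at two observers. We begin with convexity, where the cost is governed by the number of outsiders. In the lower bound, the two groups together force the worths of all unknown coalitions, and the forced game may then fail to be convex.

\begin{theorem}\label{thm:convex}
Let $2\le r\le n$ and $W\ge2n^3$. Then
\[
\Dr(C^n)=\Omega(2^{n-r})\qquad\text{and}\qquad D(C^n)=O(r^2\,2^{n-r}\log W).
\]
\end{theorem}

\begin{proof}
We start with the upper bound. An inequality $\Delta_{ij}w(S)\ge0$ with $S\cap R\ne\emptyset$ can be checked by any observer in $S$, so one bit per observer settles all of these. The remaining inequalities involve only coalitions with at most two observers. At most $r^22^{n-r}$ such coalitions meet $R$. Once their worths are announced, the remaining linear system is public, and so is its solvability.

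We turn to the lower bound. If $n-r\le2$, it suffices to show that at least one bit is needed. The zero game is $C^n$-extendable. The game with worth $1$ on all coalitions meeting $R$ is not, although the view of each observer $i$ extends to $u_{\{i\}}$.

Now let $a,b,c$ be distinct outsiders, let $Z'\coloneqq Z\setminus\{a,b,c\}$ and $\U\coloneqq2^{Z'}$, and split $R$ into nonempty groups $G_1,G_2$. For $S\subseteq N$, write $Y=S\cap Z'$ and define
\begin{align*}
g_1(S)&\coloneqq\bigl(|Y|+x_1(Y)\bigr)u_{\{a,b\}}(S),\\
g_2(S)&\coloneqq\bigl(|Y|+x_2(Y)\bigr)u_{\{a,b,c\}}(S),\\
h(S)&\coloneqq(2|Y|+1)u_{\{a,b\}}(S)-[S\cap G_1=\emptyset]\,g_1(S)-[S\cap G_2=\emptyset]\,g_2(S).
\end{align*}
The games $g_1,g_2$ are monotonic and depend only on $S\cap Z$. Let $\mathcal{E}$ consist of the two-element subsets of $G_1$, of $G_2$ and of $Z$, except $\{a,b\}$. Put
\[
w_x\coloneqq h+4n\sum_{E\in\mathcal{E}}u_E,
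\]
and let $v_x$ be the restriction of $w_x$ to $\K_R$. We have $-1\le h\le2n-1$ everywhere and $h\ge0$ on $\K_R$. Hence $0\le v_x\le2n^3$, and the family $(v_x)$ is adapted.

The second differences of $h$ are at least $-4n$, so those of $w_x$ are nonnegative for all pairs in $\mathcal{E}$. For the other pairs, let $i_1\in G_1$, $i_2\in G_2$ and $z\in Z$, and let $S$ avoid the pair in question. Then
\begin{align}
\Delta_{i_1i_2}w_x(S)&=0,\label{eq:c1}\\
\Delta_{i_jz}w_x(S)&=[S\cap G_j=\emptyset]\bigl(g_j(S\cup z)-g_j(S)\bigr)\ge0,\qquad j=1,2,\label{eq:c2}\\
\Delta_{ab}w_x(S)&=2|Y|+1-[S\cap G_1=\emptyset]\bigl(|Y|+x_1(Y)\bigr)\notag\\
&\qquad-[S\cap G_2=\emptyset][c\in S]\bigl(|Y|+x_2(Y)\bigr).\label{eq:c3}
\end{align}
The value in~\eqref{eq:c3} is at least $1-x_1(Y)-x_2(Y)$, with equality for $S=Y\cup c$. Therefore $w_x$ is convex if and only if $x$ is disjoint.

It remains to show that $v_x$ has no convex extension other than $w_x$. Let $w$ be a convex extension and put $\delta\coloneqq w-w_x$, so that $\delta$ vanishes on $\K_R$. For $X\subseteq Z$, equation~\eqref{eq:c1} gives $\delta(X)=\Delta_{i_1i_2}w(X)\ge0$. For $z\in Z\setminus X$, equation~\eqref{eq:c2} and $\Delta_{i_jz}w(X)\ge0$ give
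\begin{equation}\label{eq:c4}
\delta(X\cup z)\le\delta(X)+g_j(X\cup z)-g_j(X),\qquad j=1,2.
\end{equation}
The game $g_2$ vanishes on the coalitions that do not contain $\{a,b,c\}$. Starting from $\delta(\emptyset)=0$ and using~\eqref{eq:c4} with $j=2$, we get $\delta(X)=0$ for all such $X\subseteq Z$. If $\{a,b,c\}\subseteq X\subseteq Z$, then $g_1(X)=g_1(X\setminus c)$, and~\eqref{eq:c4} with $j=1$ gives $\delta(X)\le\delta(X\setminus c)=0$. Thus $w=w_x$.

Hence $v_x$ is $C^n$-extendable if and only if $x$ is disjoint. Since $|\U|=2^{n-r-3}$, Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

We proceed to superadditivity. Call $(S,T)$ a \emph{relevant pair} if $S\cap T=\emptyset$ and $1\le|S\cap R|\le|T\cap R|$. Its \emph{level} is $|S\cap R|$, and it is \emph{violated} if $v(S)+v(T)>v(S\cup T)$. For $r=1$ there are no relevant pairs, and the next lemma is the result of~\cite{CG} that every view is $S^n$-extendable.

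\begin{lemma}\label{lem:sup}
An $R$-centered game is $S^n$-extendable if and only if no relevant pair is violated.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, let $L\coloneqq2\max_{S\in\K_R}|v(S)|$ and extend $v$ by $w(X)\coloneqq-L|X|$ for $X\subseteq Z$. For two disjoint subsets of $Z$, superadditivity holds with equality. If $\emptyset\ne X\subseteq Z$ and $T$ meets $R$, then $w(X)\le-L\le v(X\cup T)-v(T)$. Two disjoint coalitions meeting $R$ form a relevant pair in one of the two orders.
\end{proof}

\begin{theorem}\label{thm:sup-lower}
Let $2\le r\le n$ and $W\ge4n$. Then $\Dr(S^n)=\Omega(2^{n-r/2})$.
\end{theorem}

\begin{proof}
Split $R$ into $G_1,G_2$ with $|G_1|=\lfloor r/2\rfloor$, and fix an injection $\iota\colon G_1\to G_2$. Let $\U$ be the family of coalitions that meet $G_1$ but not $G_2$. Then $|\U|=(2^{\lfloor r/2\rfloor}-1)2^{n-r}=\Omega(2^{n-r/2})$. For $S\in\U$, put $S^*\coloneqq\iota(S\cap G_1)\cup(Z\setminus S)$. The map $S\mapsto S^*$ is injective. Define
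\[
f(S)\coloneqq x_2(S),\qquad f(S^*)\coloneqq x_1(S),\qquad f(S\cup S^*)\coloneqq1\qquad\text{for }S\in\U.
\]
On the other coalitions meeting $R$, let $f$ equal $2$ if the coalition meets both groups and $0$ otherwise. Let $\nu(T)$ be the number of groups that $T$ meets, and put
\[
v_x(T)\coloneqq f(T)+4\bigl(|T\cap R|-\nu(T)\bigr)
\]
for $T$ meeting $R$. These worths lie between $0$ and $4n$, and the family is adapted.

Let $S,T$ be disjoint coalitions meeting $R$. If they meet a common group, then $\nu(S\cup T)\le\nu(S)+\nu(T)-1$. As $0\le f\le2$, we get $v_x(S)+v_x(T)\le v_x(S\cup T)$. Otherwise we may assume that $S\in\U$ and that $T$ meets only $G_2$. The inequality then reads $f(S)+f(T)\le f(S\cup T)$, and it fails exactly when all three values equal $1$. Now $f(S\cup T)=1$ means that $S\cup T=A\cup\iota(A)\cup Z$ with $A=S\cap G_1$, that is, $T=S^*$. So a violated pair exists if and only if $x$ has a common element. We conclude by Lemmas~\ref{lem:reduction} and~\ref{lem:sup}.
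\end{proof}

One might expect superadditivity to be as hard as positivity. Indeed, suppose that $r=n$ and that the players simply announce the worths of a fixed family of coalitions, so that somebody can check each relevant pair. They then have to announce one of every two complementary nonempty coalitions, which is about half of the game.

We show that coded messages do exponentially better. The point is that a coalition $T$, taken as a whole, misses few of the worths on a given level. The next lemma uses an erasure code, as in the broadcasting schemes of Birk and Kol~\cite{BirkKol}, but the decoded value stays split among the observers in $T$. For $1\le s\le r/2$, let
\[
\mathcal{L}_s\coloneqq\{S\subseteq N\mid|S\cap R|=s\}\qquad\text{and}\qquad d_s\coloneqq\binom{r-s}{s}2^{n-r}.
\]

\begin{lemma}\label{lem:shares}
Let $p>2^n$ be a prime, and let $F\colon\mathcal{L}_s\to\F_p$ be such that every observer in $S$ knows $F(S)$. By writing $rd_s\lceil\log p\rceil$ bits, the observers can achieve the following for all relevant pairs $(S,T)$ of level $s$ at once: each $i\in T\cap R$ knows a \emph{share} $F_i(S,T)\in\F_p$, and
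\[
\sum_{i\in T\cap R}F_i(S,T)=F(S).
\]
\end{lemma}

\begin{proof}
Order the observers, and fix distinct nonzero elements $\alpha_S\in\F_p$ for $S\in\mathcal{L}_s$. For $0\le t<d_s$, each observer announces the sum of $\alpha_S^tF(S)$ over the coalitions $S\in\mathcal{L}_s$ in which she is the first observer. After that, $\sum_{S\in\mathcal{L}_s}q(\alpha_S)F(S)$ is public for every polynomial $q$ of degree less than $d_s$.

Fix a relevant pair $(S,T)$ of level $s$, and let $\mathcal{H}\coloneqq\{S'\in\mathcal{L}_s\mid S'\cap T\cap R=\emptyset\}$. Then $S\in\mathcal{H}$ and $|\mathcal{H}|=\binom{r-|T\cap R|}{s}2^{n-r}\le d_s$. Let $q$ be the Lagrange polynomial of degree less than $|\mathcal{H}|$ with $q(\alpha_{S'})=[S'=S]$ for $S'\in\mathcal{H}$. Then
\[
F(S)=\sum_{S'\in\mathcal{L}_s}q(\alpha_{S'})F(S')-\sum_{S'\in\mathcal{L}_s\setminus\mathcal{H}}q(\alpha_{S'})F(S').
\]
The first sum is public, and we add it to the share of the first observer in $T$. The term of the second sum indexed by $S'$ is known to the first observer in $S'\cap T$, who subtracts it from her share.
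\end{proof}

\begin{theorem}\label{thm:sup-small}
Let $2\le r\le n$ and $\rho\coloneqq(1+\sqrt5)/2$. Then $D(S^n)=O(n^2\,W\,2^{n-r}\rho^r)$.
\end{theorem}

\begin{proof}
Choose a prime $p$ with $3^n<p\le2\cdot3^n$. Apply Lemma~\ref{lem:shares} on every level to each of the functions $F^a(S)\coloneqq[v(S)=a]$, $0\le a\le W$. Modulo $p$, the number of violated relevant pairs equals
\[
\sum_{i\in R}\ \sum_{\substack{(S,T)\text{ relevant}\\i\in T}}\ \sum_{a=0}^W\bigl[a>v(S\cup T)-v(T)\bigr]\,F^a_i(S,T).
\]
An observer $i\in T$ knows both $v(T)$ and $v(S\cup T)$, so she can announce her term of the outer sum. There are fewer than $p$ pairs, hence this determines the number of violated ones. The sum $\sum_{s\ge0}\binom{r-s}{s}$ is the $(r+1)$-st Fibonacci number, which is at most $\rho^r$. This gives the stated cost.
\end{proof}

This bound is useless for worths as large as those in Theorem~\ref{thm:pos}. To compare the two classes on the same inputs, we reduce the dependence on $W$ in the case $r=n$. We replace comparisons by equalities of binary prefixes, as in~\cite{VW}, and select a hash function by counting its false matches, in the spirit of~\cite{CH}.

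\begin{theorem}\label{thm:sup-large}
Let $r=n$ and $\beta\coloneqq\lceil\log(W+1)\rceil$. Then $D(S^n)\le(n\beta)^{O(1)}\,1.98^n$.
\end{theorem}

\begin{proof}
The players first announce $v(S)$ for all $S$ with $|S|\le3n/7$. By the entropy bound on binomial sums, there are at most $\bigl(7^7/(3^34^4)\bigr)^{n/7}<1.98^n$ such coalitions. For a relevant pair, the members of $T$ know $\theta(S,T)\coloneqq v(S\cup T)-v(T)$. They can therefore check the pair if $|S|\le3n/7$, and they know that it is violated if $\theta(S,T)<0$. Each player reports with one bit whether she has found a violation.

Suppose that nobody has. The remaining pairs satisfy $3n/7<|S|\le|T|$ and $0\le\theta(S,T)\le W$. For $3n/7<s\le t\le n-s$, the binomial expansion of $(1+1/3)^{n-s}$ gives
\[
\binom{n-s}{t}=\binom{n-s}{n-s-t}\le\Bigl(\frac43\Bigr)^{n-s}3^{\,n-s-t}\le\Bigl(\frac{256}{27}\Bigr)^{n/7}\eqqcolon d.
\]
Thus $d_s\le d$ on the remaining levels, and at most $n2^nd$ pairs remain.

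\medskip

A \emph{test} is a remaining pair $(S,T)$ together with an integer $0\le j<\beta$. Its \emph{left side} is $\lfloor v(S)/2^j\rfloor$ and its \emph{right side} is $\lfloor\theta(S,T)/2^j\rfloor+1$. The test \emph{succeeds} if the two sides are equal. Success implies $v(S)>\theta(S,T)$. Conversely, if $v(S)>\theta(S,T)$, then the test succeeds for the highest binary position $j$ at which these numbers differ. So we have to decide whether one of at most $\beta n2^nd$ tests succeeds. The set of tests does not depend on $v$.

Fix a list of $\beta n^2$ functions $\{0,\dots,2^\beta\}\to\{0,1\}$ such that any two distinct numbers receive equal values under at most a fraction $1/2+1/n$ of them. Such a list exists. Indeed, by Hoeffding's inequality, a random list fails for two given numbers with probability at most $e^{-2\beta}$, and there are at most $4^\beta$ pairs of numbers. For a sequence $J$ of functions from the list, let $J(a)\in\{0,1\}^{|J|}$ be the vector of their values at $a$. A test \emph{survives} $J$ if its two sides have the same image under $J$.

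Choose a prime $p$ with $\beta3^n<p\le2\beta3^n$, so that $p$ exceeds the number of tests. Given a public $J$, apply Lemma~\ref{lem:shares} on the remaining levels to all the functions
\[
S\mapsto\bigl[J(\lfloor v(S)/2^j\rfloor)=\omega\bigr],\qquad0\le j<\beta,\quad\omega\in\{0,1\}^{|J|}.
\]
This costs $(n\beta)^{O(1)}2^{|J|}d$ bits. For each test, the members of $T$ know the image $\omega$ of its right side. They therefore hold shares of the indicator that the test survives. If each player announces a sum of her shares, the number of survivors in any publicly specified set of tests is found with $n\lceil\log p\rceil$ further bits.

\medskip

The players build $J$ in $\lceil n/2\rceil$ rounds, starting from the empty sequence. In each round they try every function of the list, count the survivors, and append a function that minimises this number. Successful tests always survive. By averaging, each round thus multiplies the number of unsuccessful survivors by at most $1/2+1/n$. Since $(1+2/n)^n<8$, at the end this number is at most
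\[
B\coloneqq\lfloor8\beta n2^{n/2}d\rfloor.
\]
Finally, the players locate survivors one by one by binary search, until they have found all of them or $B+1$ of them. They check each by announcing its three worths. If a successful test exists, then one is found in either case.

The part of the protocol after the initial announcements costs $(n\beta)^{O(1)}2^{n/2}d$ bits, and $\sqrt2\,(256/27)^{1/7}<1.96$.
\end{proof}

\subsection{Monotonic extensions}

Monotonicity is the only one of the four properties whose criterion carries over unchanged. The proof uses the extension by zero, which is called $v_1$ in~\cite{CG}.

\begin{theorem}\label{thm:mono}
An $R$-centered game is $M^n$-extendable if and only if each of its views is. In particular, $D(M^n)\le r$.
\end{theorem}

\begin{proof}
Necessity is clear. If all views are $M^n$-extendable, then all known worths are nonnegative. Let $w$ extend $v$ by zero, and let $S\subseteq T$. If $S$ contains an observer, then both coalitions lie in her view, so $w(S)\le w(T)$. Otherwise $w(S)=0\le w(T)$.
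\end{proof}

\section{Approximations of the Shapley value}

Suppose now that the underlying game is known to be positive, so that extendability is not in question. Following~\cite{Cerny,CG}, the \emph{weak Shapley value} $\cup\phi_i(P^n)$ is the set of the numbers $\phi_i(w)$, where $w$ runs through the $P^n$-extensions of $v$. Its length measures how well the known worths determine the payoff of $i$.

\begin{lemma}\label{lem:length}
Let $w$ be a $P^n$-extension of an $R$-centered game, and let $i\in R$. Then $\cup\phi_i(P^n)$ is a closed interval of length
\[
\sum_{\emptyset\ne X\subseteq Z}\lambda_X\bigl(\mu_0^w(X)+\mu_1^w(X)\bigr),\qquad\text{where }\lambda_X\coloneqq-\phi_i(e_{R,X})>0.
\]
\end{lemma}

\begin{proof}
All marginal contributions of $i$ in $e_{R,X}$ are nonpositive, and her contribution to $X$ is $-1$. Hence $\lambda_X>0$. The rest follows from Lemma~\ref{lem:box} and the linearity of $\phi_i$.
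\end{proof}

We show that the interval is easy to compute only for the two extreme values of $r$. In particular, a single outsider is enough to make it hard.

\begin{theorem}\label{thm:shapley}
Let $i\in R$, and consider protocols that output $\cup\phi_i(P^n)$ exactly on every $P^n$-extendable input.
\begin{enumerate}
\item If $r=1$ or $r=n$, there is such a deterministic protocol of cost $O(n\log(n!\,W))$.
\item If $2\le r\le n-1$ and $W\ge4^n$, then deterministic protocols have cost $\Omega(2^{n-\sqrt{8r}})$ and randomised protocols have cost $\Omega(2^{n-r/2})$. This holds even if only the length of the interval is required.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:box}, applied to the extension by zero, both endpoints are attained by integer-valued positive games. They are therefore multiples of $1/n!$ between $0$ and $W$, and for $r=1$ the observer simply announces them. For $r=n$, the number $n!\,\phi_i(v)$ is a combination of worths with integer coefficients whose absolute values sum to at most $2\,n!$. Each player announces the part contributed by the coalitions in which she comes first. This proves item 1.

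Let $3\le r\le n-1$. Take the games of Lemma~\ref{lem:embed} and put $w'_x\coloneqq w_x+\sum_{S\ne\emptyset}u_S$. Every $w'_x$ is positive and has worths at most $(2k+1)2^n\le4^n$, so the restrictions to $\K_R$ form an adapted family. The M\"obius transform of $w'_x$ is $0$ at common elements and at least $1$ at all other nonempty coalitions. It equals $1$ at $X$ and at $X\cup i_3$ whenever $\emptyset\ne X\subseteq Z$. Hence
\[
\mu_0^{w'_x}(X)+\mu_1^{w'_x}(X)\le2,
\]
with equality if and only if no common element $U$ has $U\cap Z=X$. Every $U\in\U$ meets $Z$. By Lemma~\ref{lem:length}, the length of the interval thus equals $2\sum_X\lambda_X$ if and only if $x$ is disjoint. Both bounds follow from Lemma~\ref{lem:reduction}, with $k$ chosen as in Theorem~\ref{thm:pos}.

Finally, let $R=\{i_1,i_2\}$ and $n\ge3$. Put $G_j=\{i_j\}$, let $\U$ consist of the $2^{n-2}-1$ nonempty subsets of $Z$, and define
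\[
w_x\coloneqq\sum_{X\in\U}\bigl(2u_{X\cup R}+x_1(X)\,e_{G_1,X\cup i_2}+x_2(X)\,e_{G_2,X\cup i_1}\bigr).
\]
The M\"obius transform of $w_x$ vanishes on subsets of $R$. At $X$, $X\cup i_1$, $X\cup i_2$ and $X\cup R$ it equals $0$, $x_2(X)$, $x_1(X)$ and $2-x_1(X)-x_2(X)$, respectively. So $w_x$ is positive with worths below $2^n$, and the restrictions form an adapted family. By Lemma~\ref{lem:length}, the length is $\sum_X\lambda_X\min\{x_1(X),x_2(X)\}$, which is zero if and only if $x$ is disjoint. Lemma~\ref{lem:reduction} gives the bound $\Omega(2^n)$ for both kinds of protocols.
\end{proof}

\section{Conclusions}

We have located the points at which the player-centered criteria of~\cite{CG} stop working view by view. This happens at two observers for convex and superadditive extensions, at three for positive extensions if one extra inequality is allowed, and never for monotonic ones. Exact formulas for an observer's weak Shapley value over positive extensions meet the same obstacle at two observers. Any treatment of union-closed families has to include these cases.

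When all players observe and the worths are integers between $0$ and $4^n$, the four classes fall into three distinct groups. Monotonicity and convexity can be verified with polynomially many bits. Superadditivity needs exponentially many, with a base between $\sqrt2$ and $1.98$. Positivity needs $2^{(1+o(1))n}$ bits deterministically.

Three questions remain open.
\begin{enumerate}
\item What is the correct base for superadditivity when $r=n$? For polynomially bounded $W\ge4n$, our bounds place it between $\sqrt2$ and $(1+\sqrt5)/2$.
\item Do randomised protocols for positivity need $2^{(1-o(1))n}$ bits when $r=n$? Theorem~\ref{thm:pos} gives this only for $3\le r=o(n)$.
\item Theorem~\ref{thm:shapley} concerns exact computation. How many bits are needed to find the endpoints of the interval within $\varepsilon v(N)$?
\end{enumerate}

\end{document}
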